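# A PROXIMAL GRADIENT $\mathcal{VU}$-METHOD WITH ORDER OF CONVERGENCE GOVERNED BY THE DIMENSION OF THE $\mathcal U$-SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient $\mathcal{VU}$-method of Liu, Sagastizábal and Solodov minimizes the sum of a smooth convex function and a nonsmooth one. Its superlinear rate requires zero to be in the relative interior of the subdifferential at the solution, a positive definite partial $\mathcal U$-Hessian, and user-supplied matrices satisfying a Dennis–Moré condition. We keep the first two assumptions and remove the third. Given a bound on the Lipschitz constant of the gradient, a variant that uses only gradients and proximal points converges globally and Q-superlinearly. Suppose further that the second-order expansions at the solution have Hölder remainders with a known exponent $\alpha\in(0,1]$. Then each iteration eventually costs one gradient and one proximal point, and the order of convergence is at least the root $\tau_m>1$ of $t^m(t-1)=\alpha$. Here $m$ is the dimension of the $\mathcal U$-space, which the method does not know. The number of variables does not enter. Conversely, already for $\ell_1$-regularized problems, no deterministic method using values and gradients of the smooth term can guarantee an order above $\tau_{m-1}$ if $m\ge2$, or above $\tau_1$ if $m=1$.

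**Key words.** $\mathcal{VU}$-decomposition, proximal gradient method, secant method, partial smoothness, order of convergence, lower bounds

**MSC codes.** 90C25, 90C53, 49J52, 65K05

## 1. Introduction.

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x):=q(x)+h(x), \tag{1.1}$$

where $q$ is convex with Lipschitz continuous gradient, and $h$ is proper, closed and convex with a computable proximal mapping. We assume that a minimizer exists and that an upper bound for the Lipschitz constant is known. After dividing $f$ by this bound, *$\nabla q$ is 1-Lipschitz*. This normalization is used throughout.

The $\mathcal{VU}$-theory [12] splits $\mathbb R^n$, at a minimizer $\bar x$, into a subspace $\mathcal V$ across which $f$ has a kink and its orthogonal complement $\mathcal U$. For partly smooth functions [13], $\mathcal U$ is tangent to the active manifold. A proximal step corrects the error along $\mathcal V$, so curvature is needed only along $\mathcal U$. This principle underlies the bundle algorithm of [16] and the Riemannian Newton method of [1]. In sparse and low-rank models, $m:=\dim\mathcal U$ is much smaller than $n$.

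The Proximal Gradient $\mathcal{VU}$-method (PGVU) of Liu, Sagastizábal and Solodov [14] computes a proximal gradient point $p^k$ and a shifted subgradient $g^k\in\partial f(p^k)$, and sets

$$x^{k+1}=p^k-U_kQ_kU_k^\top g^k. \tag{1.2}$$

Their main result, [14, Theorem 4.6], gives superlinear convergence when $0\in\operatorname{ri}\partial f(\bar x)$, the partial $\mathcal U$-Hessian at $\bar x$ is positive definite, and the matrices in (1.2) satisfy a Dennis–Moré condition. The last requirement is a hypothesis on the run of the algorithm. It is verified in [14] for the $\ell_1$-norm, using $\nabla^2q$ and a formula for $\mathcal U$. No order of convergence is given.

Much more is known when second-order information is available. The method of [1] converges quadratically if the manifold and its Riemannian Hessian can be computed. Generalized derivatives of $\partial h$ allow one to drop the relative interior condition [8]. Proximal Newton steps handle nonisolated solutions under Hölderian error bounds [11], and higher-order cutting-plane models handle polynomial growth [7].

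With gradients and proximal points alone, the usual approach applies a quasi-Newton or extrapolation scheme to a residual equation in $\mathbb R^n$ [3, 15, 21]. Superlinear convergence then follows from a Dennis–Moré condition, which Broyden's update satisfies under suitable differentiability assumptions [21]. The classical orders for such equations depend on $n$. With a nonsingular Lipschitz Jacobian, Broyden's method is $2n$-step quadratic [6]. Wolfe's secant method [23], when its points stay in general position, has R-order at least the root of $t^n(t-1)=1$ [18, §11.3]. Both orders tend to one as $n$ grows. If the active manifold is a known affine set, one can of course run a secant method inside it. This is not possible for a curved manifold that is seen only through proximal points.

We show that $n$ can nevertheless be replaced by $m$. For $\alpha\in(0,1]$ and an integer $j\ge0$, let

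$$\tau_j>1\quad\text{be the solution of}\quad t^j(t-1)=\alpha. \tag{1.3}$$

These numbers decrease with $j$, and $\tau_j=1+(1+o(1))(\ln j)/j$. Our algorithm receives no information on $\mathcal U$, on $m$, or on second derivatives. Under the assumptions that [14, Theorem 4.6] makes on $f$, it converges Q-superlinearly from any starting point, with no Dennis–Moré hypothesis. If the expansions at $\bar x$ have Hölder remainders with the exponent $\alpha$ used by the algorithm, then

$$\|p^k-\bar x\|\le\exp(-c\,\tau_m^k)$$

for some $c>0$ and all large $k$, and the first $k$ iterations use $k+O(1)$ gradients and proximal points (Theorem 4.4). For $\alpha=1$, $m=10$ and $n=10^4$, we have $\tau_m\approx1.184$ and $\tau_n\approx1.0007$.

This order is almost the best possible. Theorem 5.2 shows that no deterministic first-order method can guarantee an order above $\tau_{\max\{1,m-1\}}$ on the same class. To our knowledge, neither the upper bound for an unknown $\mathcal U$-space nor this lower bound for convex minimization in several variables has appeared before. The rates are asymptotic and refer to exact arithmetic.

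Several ingredients are classical. We iterate on the argument of the proximal mapping, as with normal maps [20] and in [3, 15]. Renewing one difference quotient per iteration, cyclically, goes back to Polak [19]. Spending an extra evaluation when the points degenerate is used by Gragg and Stewart [9]. The lower bound uses a resisting oracle [17]; for optimal orders in scalar root-finding, see [4]. The specific difficulty here is that the $\mathcal V$-component of $g^k$ can be as large as the whole error and cannot be predicted from $p^k$. Lemma 4.3 shows that it is harmless when the secant equations are tested against differences of proximal points.

Section 2 collects the required $\mathcal{VU}$-theory. Section 3 states the algorithm and proves global convergence. Section 4 establishes the rates. Section 5 specializes them to $\ell_1$-regularization and proves the lower bound, and Section 6 contains final comments.

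**Notation.** Norms are Euclidean, and $\sigma_{\min}$ is the smallest singular value. The orthogonal projections of $x$ onto $\mathcal U$ and $\mathcal V$ are $x_u$ and $x_v$, regarded as vectors in $\mathbb R^n$. We write $\operatorname{prox}_h(w)=\arg\min_x\{h(x)+\frac12\|x-w\|^2\}$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

## 2. Elements of the $\mathcal{VU}$-theory at a minimizer.

Let $0\in\operatorname{ri}\partial f(\bar x)$. Then $\mathcal V=\operatorname{span}\partial f(\bar x)$ and $\mathcal U=\mathcal V^\perp$, and there is $\eta>0$ such that

$$\{s\in\mathcal V:\|s\|\le\eta\}\subset\partial f(\bar x). \tag{2.1}$$

### 2.1. The $\mathcal U$-Lagrangian and regular minimizers.

The bivariate $\mathcal U$-Lagrangian of [14], written without bases, is

$$L_U(u,g_v)=\inf_{v\in\mathcal V}\{f(\bar x+u+v)-\langle g_v,v\rangle\},\qquad u\in\mathcal U,\ g_v\in\mathcal V.$$

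A linear map $\bar H:\mathcal U\to\mathcal U$ is a *partial $\mathcal U$-Hessian* at $\bar x$ for the zero subgradient [14, Definition 4.1] if $s=\bar Hu+o(\|u\|+\|g_v\|)$ as $(u,g_v)\to0$, uniformly over $s\in\partial_uL_U(u,g_v)$. We use this notion only through the following property.

**Definition 2.1 (Regular minimizer).** *A point $\bar x$ with $0\in\operatorname{ri}\partial f(\bar x)$ is a* regular minimizer *if there are a positive definite $\bar H:\mathcal U\to\mathcal U$ and a matrix $\nabla^2q(\bar x)$ such that*

$$g_u=\bar H(p-\bar x)_u+o(\|p-\bar x\|+\|g\|)\quad\text{as }(p,g)\to(\bar x,0)\text{ with }g\in\partial f(p), \tag{2.2}$$

$$\nabla q(p)=\nabla q(\bar x)+\nabla^2q(\bar x)(p-\bar x)+o(\|p-\bar x\|)\quad\text{as }p\to\bar x. \tag{2.3}$$

*It is* $\alpha$-regular *if both remainders $o(r)$ can be replaced by $O(r^{1+\alpha})$.*

Recall that $f$ is *partly smooth* at $\bar x$ relative to a $C^2$ manifold $\mathcal M\ni\bar x$ if $f|_{\mathcal M}$ is $C^2$, the normal space to $\mathcal M$ at $\bar x$ is $\mathcal V$, and $\partial f$ is continuous at $\bar x$ relative to $\mathcal M$. Near $\bar x$, the manifold is then parametrized by $\chi(u)=\bar x+u+v(u)$, where $v:\mathcal U\to\mathcal V$ is $C^2$, $v(0)=0$ and $Dv(0)=0$.

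**Lemma 2.2 (Sufficient conditions).** *Let $0\in\operatorname{ri}\partial f(\bar x)$, and let $q$ be $C^2$ near $\bar x$.*

*(i) If $f$ has a positive definite partial $\mathcal U$-Hessian at $\bar x$, then $\bar x$ is regular.*

*(ii) Suppose that $f$ is partly smooth at $\bar x$ and that $\nabla^2(f\circ\chi)(0)$ is positive definite. If the Hessians of $f\circ\chi$ and $q$ are $\alpha$-Hölder near $0$ and $\bar x$, respectively, then $\bar x$ is $\alpha$-regular.*

*Proof.* Only (2.2) needs an argument. Let $g\in\partial f(p)$ with $p=\bar x+u+v$.

(i) For all $u'\in\mathcal U$ and $v'\in\mathcal V$, the subgradient inequality gives
$$f(\bar x+u'+v')-\langle g_v,v'\rangle\ge f(p)-\langle g_v,v\rangle+\langle g_u,u'-u\rangle.$$
Hence $L_U(u,g_v)=f(p)-\langle g_v,v\rangle$ and $g_u\in\partial_uL_U(u,g_v)$, as in [14, Lemma 2.7]. This yields (2.2).

(ii) We use the identification theorem [10, Theorem 5.3]. For a convex partly smooth $f$ with $0\in\operatorname{ri}\partial f(\bar x)$, it says that $p_i\in\mathcal M$ eventually whenever $p_i\to\bar x$, $f(p_i)\to f(\bar x)$ and $\operatorname{dist}(0,\partial f(p_i))\to0$. The condition on the values holds here, since $0\le f(p)-f(\bar x)\le\langle g,p-\bar x\rangle$. Thus $p=\chi(u)$ for $(p,g)$ near $(\bar x,0)$. The point $u$ minimizes $f\circ\chi-\langle g,\chi(\cdot)\rangle$, so
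$$g_u+Dv(u)^\top g_v=\nabla(f\circ\chi)(u)=\nabla^2(f\circ\chi)(0)u+O(\|u\|^{1+\alpha}).$$
Since $Dv(u)=O(\|u\|)$, the claim follows. ∎

**Example 2.3 (A curved manifold).** For $(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, let $q=0$ and
$$h(u,v,y)=u^2+\left|v-\tfrac12u^2\right|+\|y\|_1.$$
This function is convex, $\bar x=0$, and $\mathcal U$ is the $u$-axis. Near $(0,0)$, the graph of $\partial f$ consists of the pairs
$$p=(u,\tfrac12u^2,0),\qquad g=(2u-\lambda u,\lambda,\lambda'),$$
with $\lambda\in\mathbb R$ and $\lambda'\in\mathbb R^{n-2}$ small but otherwise arbitrary. The minimizer is 1-regular, with $\bar H=2$ and $m=1$. The points $p$ lie on a curve, while the subgradients fill an $n$-dimensional set.

### 2.2. Proximal points and shifted subgradients.

For $w\in\mathbb R^n$, define

$$p(w)=\operatorname{prox}_h(w),\qquad z(w)=p(w)-\nabla q(p(w)),\qquad g(w)=w-z(w). \tag{2.4}$$

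Computing (2.4) is called an *evaluation* at $w$. It takes one proximal point and one gradient. Since $w-p(w)\in\partial h(p(w))$, we have $g(w)\in\partial f(p(w))$. The zeros of $g$ are exactly the points $\bar w=\bar x-\nabla q(\bar x)$ with $\bar x$ a minimizer, and then $p(\bar w)=\bar x$.

If $w=x-\nabla q(x)$, then $p(w)$ and $g(w)$ are the proximal gradient point and the shifted subgradient that [14] associates with $x$, for prox-parameter 1. When the Lipschitz constant of $\nabla q$ is strictly below the prox-parameter, as in [14, Theorem 4.6], the map $x\mapsto w$ is a bi-Lipschitz bijection. Superlinear convergence in $w$ is then equivalent to superlinear convergence in $x$.

**Lemma 2.4.** *The maps $p$ and $z$ are nonexpansive, and $g$ is 2-Lipschitz. For every $w$ and every zero $\bar w$ of $g$,*
$$\|g(z(w))\|\le\|g(w)\|,\qquad\|z(w)-\bar w\|^2\le\|w-\bar w\|^2-\tfrac12\|g(w)\|^2. \tag{2.5}$$

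*Proof.* Both $\operatorname{prox}_h$ and $I-\nabla q$ are firmly nonexpansive, the latter by the Baillon–Haddad theorem [2]. This gives the Lipschitz constants, and also $\|g(z(w))\|=\|z(w)-z(z(w))\|\le\|w-z(w)\|$. With $p=p(w)$, $z=z(w)$ and $\bar x=p(\bar w)$, firm nonexpansiveness of the two maps yields
$$\|z-\bar w\|^2\le\|w-\bar w\|^2-\|(w-p)-(\bar w-\bar x)\|^2-\|(p-z)-(\bar x-\bar w)\|^2.$$
The last two vectors add up to $g(w)$, which proves (2.5). ∎

**Lemma 2.5 (Linearization).** *Let $\bar x$ be a regular minimizer, $\bar w=\bar x-\nabla q(\bar x)$ and $K=I-\nabla^2q(\bar x)$. There is a linear map $P:\mathbb R^n\to\mathcal U$ such that, with $J=I-KP$ and for all $d\in\mathbb R^n$,*
$$Pd=Pd_u,\qquad\langle Pd,d\rangle\ge c\|d_u\|^2,\qquad(Jd)_u=\bar HPd. \tag{2.6}$$
*Moreover, for $e=w-\bar w$ small,*
$$\|p(w)-\bar x-Pe\|+\|z(w)-\bar w-KPe\|\le\|e\|\,\omega(\|e\|), \tag{2.7}$$
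$$\|(p(w)-\bar x)_v\|\le C\|e\|^2,\qquad\|e\|\le C\|g(w)\|. \tag{2.8}$$
*Here $\omega$ is concave and nondecreasing, $\omega(r)\ge r$ for small $r$, and $\omega(r)\to0$ as $r\downarrow0$. If $\bar x$ is $\alpha$-regular, one can take $\omega(r)=Cr^\alpha$. Finally, $\bar x$ is the only minimizer of $f$.*

*Proof.* Since $\nabla q$ is 1-Lipschitz, $\langle Ku,u\rangle\ge0$. Hence $Gu:=\bar Hu+(Ku)_u$ is positive definite on $\mathcal U$. Set $Pd=G^{-1}d_u$. The first two relations in (2.6) are immediate, and $(Jd)_u=GPd-(KPd)_u=\bar HPd$.

Write $p(w)-\bar x=u+v$ and $g=g(w)$. By Lemma 2.4, $\|u+v\|\le\|e\|$ and $\|g\|\le2\|e\|$. If $v\ne0$, then $\eta v/\|v\|\in\partial f(\bar x)$ by (2.1), and monotonicity of $\partial f$ gives
$$\eta\|v\|\le\langle g,u+v\rangle\le2\|e\|^2.$$
This is the first part of (2.8). Together with (2.3), it gives $z(w)-\bar w=Ku+o(\|e\|)$. Projecting the identity $e=g+z(w)-\bar w$ onto $\mathcal U$ and using (2.2), we obtain $e_u=Gu+o(\|e\|)$. So $u=Pe+o(\|e\|)$, and (2.7) holds with $\omega$ a concave majorant of the relative remainders. In the $\alpha$-regular case all remainders are $O(\|e\|^{1+\alpha})$.

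If $Jd=0$, then $Pd=0$ by (2.6), and so $d=Jd=0$. Thus $J$ is invertible. Since $g(w)=Je+o(\|e\|)$, the second part of (2.8) follows. In particular $\bar w$ is an isolated zero of $g$. Then $\bar x$ is an isolated minimizer, and by convexity it is the only one. ∎

## 3. The secant $\mathcal{VU}$-algorithm and its global convergence.

### 3.1. $\mathcal V$-step: evaluations and samples.

The $\mathcal V$-step is the evaluation (2.4). Let $w$ be the current iterate and $\rho=\|g(w)\|>0$. Given another evaluated point $\tilde w\ne w$, the *sample* of the pair $(w,\tilde w)$ is

$$(d,s,t)=\frac{\big(w-\tilde w,\ p(w)-p(\tilde w),\ z(w)-z(\tilde w)\big)}{\|w-\tilde w\|}.$$

We call $d$ its *direction* and $\rho$ its *level*. By Lemma 2.4, $\|s\|\le1$ and $\|t\|\le1$. A *paid sample along* a unit vector $a$ uses $\tilde w=w-\rho a$. It has direction $a$ and costs one evaluation. A *free sample* uses the next iterate as $\tilde w$, and costs nothing extra.

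The algorithm keeps $\ell\ge0$ slots, numbered $0,\dots,\ell-1$. Slot $j$ holds a sample $(d_j,s_j,t_j)$, its level, and a unit vector $a_j$ called its *anchor*. The anchors are orthonormal. Let $A,D,S,T$ be the matrices with columns $a_j,d_j,s_j,t_j$, and let $Y=D-T$. The columns of $Y$ are difference quotients of subgradients.

### 3.2. $\mathcal U$-step and statement of the algorithm.

The range of $S$ serves as the estimate of $\mathcal U$, or of the part of it that matters. We subtract from $g(w)$ the combination of columns of $Y$ that makes the result orthogonal to this range, and we extrapolate $z$ with the same coefficients:

$$\gamma=(S^\top Y)^{-1}S^\top g(w),\qquad\hat w=z(w)-T\gamma. \tag{3.1}$$

For $\ell=0$ we set $\operatorname{range}S=\{0\}$ and $\hat w=z(w)$, which is a plain proximal gradient step.

To compare with (1.2), let $S=U_kR$ be a QR factorization and $Q_k=R(U_k^\top Y)^{-1}$. Then
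$$\hat x:=p(w)-S\gamma=p(w)-U_kQ_kU_k^\top g(w),$$
and $\hat w$ is a secant approximation of $\hat x-\nabla q(\hat x)$. This saves one of the two gradients in a PGVU iteration. The matrix $Q_k$ need not be symmetric.

---

**Algorithm 3.1** Secant Proximal Gradient $\mathcal{VU}$-method

**Data:** $w^0\in\mathbb R^n$ and $\alpha\in(0,1]$. Set $\ell=0$ and $M=1$, and evaluate at $w^0$.

For $k=0,1,\dots$, write $w=w^k$, $p^k=p(w)$ and $\rho=\rho_k=\|g(w)\|$. Stop if $\rho=0$.

1. *(Restart.)* If $\ell\ge1$ and $\sigma_{\min}(S^\top Y)<1/M$, discard all slots, set $\ell=0$ and double $M$.

2. *($\mathcal U$-step.)* Compute $\hat w$ from (3.1). If $\ell=0$, set $\varepsilon=\rho$ and $w'=\hat w$. Otherwise, let $\varepsilon$ be the largest stored level and set
$$\delta=\varepsilon^\alpha|\ln\varepsilon|\,\rho,\qquad w'=\hat w+\delta\,d_{(k+1)\bmod\ell}.$$

3. *($\mathcal V$-step.)* Evaluate at $w'$, and put $\Delta=p(w)-p(w')$. The step is *serious* if $\|g(w')\|\le\rho/2$ and $\|w'-w\|\le\sqrt\rho$.

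4. *(Update of the slots.)*
   - *Enlargement.* If $\operatorname{dist}(\Delta,\operatorname{range}S)>M\varepsilon\rho$, increase $\ell$ by one. Take as anchors an orthonormal basis of $\operatorname{range}S+\mathbb R\Delta$, and fill every slot with a paid sample along its anchor.
   - *Renewal.* Otherwise, if $\ell\ge1$, let $j=k\bmod\ell$. If the step is serious and the direction of the pair $(w,w')$ is within $1/M$ of $a_j$, store this free sample in slot $j$. If not, store a paid sample along $a_j$.

5. If the step is serious, set $w^{k+1}=w'$. Otherwise set $w^{k+1}=z(w)$ and evaluate there.

---

After Step 1, $S$ has full column rank and (3.1) is well defined. At all times,
$$\|d_j-a_j\|\le1/M\quad\text{for every slot }j. \tag{3.2}$$
In the $\alpha$-regular case, the displacement $\delta$ will exceed the error of $\hat w$ by at least a logarithmic factor. It therefore steers the next free sample toward the direction due for renewal, without lowering the order.

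If the algorithm stops, $p^k$ is a minimizer. From now on we assume that it does not stop.

### 3.3. Global convergence.

**Theorem 3.1 (Global convergence).** *For every problem (1.1) with a minimizer and every $w^0$, the sequence $\{\rho_k\}$ decreases to zero, $\{w^k\}$ converges to a zero of $g$, and $\{p^k\}$ converges to a minimizer of $f$.*

*Proof.* By (2.5) and Step 3, $\{\rho_k\}$ is nonincreasing, and each serious step at least halves it. So $\rho_k\to0$ if there are infinitely many serious steps. Otherwise (2.5) gives $\sum\rho_k^2<\infty$.

The serious steps have total length at most $\sqrt{\rho_0}\sum_{i\ge0}2^{-i/2}$. The other steps do not increase the distance to any zero $\bar w$ of $g$. Hence $\|w^k-\bar w\|$ converges for every such $\bar w$. In particular $\{w^k\}$ has a cluster point, which is a zero of $g$ and therefore the limit of the whole sequence. Continuity of $p$ gives the last assertion. ∎

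**Remark 3.2.** Some safeguard is needed. Boundedness of the matrices in (1.2), as assumed in [14, Theorem 3.3], does not force accumulation points to be optimal. In the notation of that paper, take $q(x)=x^2/2$, $h=0$, $\mu_k=2$, $U_k=1$ and $Q_k=3$. Then $p^k=g^k=x^k/2$ and $x^{k+1}=-x^k$.

## 4. Learning the $\mathcal U$-space and superlinear convergence.

Throughout this section $\bar x$ is a regular minimizer, and the notation is that of Lemma 2.5. By uniqueness and Theorem 3.1, $w^k\to\bar w$. Thus, for large $k$,
$$\tfrac12\rho_k\le\|w^k-\bar w\|\le C\rho_k. \tag{4.1}$$
Since the residuals do not increase, $\rho\le\varepsilon$ in Step 2. Concavity of $\omega$ gives $\omega(Cr)\le C\omega(r)$ for $C\ge1$.

### 4.1. Stabilization of the model.

**Lemma 4.1 (Accuracy of samples).** *Every sample stored at a sufficiently late iteration $k$ satisfies*
$$\|s-Pd\|+\|t-KPd\|\le C\omega(\rho_k),\qquad\|s_v\|\le C\rho_k,$$
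*where $C$ does not depend on $M$.*

*Proof.* By (4.1), both points of the sample are within $C\rho_k$ of $\bar w$. For a paid sample their distance is $\rho_k$. For a free sample it is at least $\rho_k/4$, because the step is serious and $g$ is 2-Lipschitz. Apply (2.7) and (2.8) at both points, subtract, and divide by this distance. ∎

The second estimate does not involve $\omega$. This is why a single enlargement test works without knowledge of $\omega$.

**Lemma 4.2 (At most $m$ slots).** *There are finitely many restarts and enlargements. For large $k$, the values of $M$ and $\ell$ are constant, and*
$$\ell\le m,\qquad\varepsilon=\rho_{k-\ell},\qquad\|Sb\|\ge c\|b\|\quad\text{for all }b\in\mathbb R^\ell.$$

*Proof.* Suppose that there are infinitely many restarts. Then we can choose one, at iteration $k_0$, after which $\rho_{k_0}$ and $1/M$ are as small as we wish. All later samples satisfy Lemma 4.1, and $\varepsilon\le\rho_{k_0}$. We show by induction that no further restart occurs and that the anchors always satisfy
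$$\|(Ab)_v\|\le\tfrac14\|b\|\quad\text{for all }b\in\mathbb R^\ell. \tag{4.2}$$
In this argument the constants do not depend on $k_0$ or $M$.

Property (4.2) is vacuous just after the restart. Suppose that it holds at some iteration. Since $A$ has orthonormal columns, $\|(Ab)_u\|\ge\frac34\|b\|$, and hence $\ell\le m$. By (3.2),
$$\|(Db)_u\|\ge\left(\tfrac34-\tfrac{\sqrt m}{M}\right)\|b\|\ge\tfrac12\|b\|.$$
By (2.6), this implies $\|PDb\|\ge c\|b\|$ and $\langle PDb,JDb\rangle=\langle PDb,\bar HPDb\rangle\ge c\|b\|^2$. Lemma 4.1 then gives
$$\langle Sb,Yb\rangle\ge\langle PDb,JDb\rangle-C\omega(\varepsilon)\|b\|^2\ge c_0\|b\|^2$$
for a constant $c_0>0$. As $1/M<c_0$, Step 1 does not restart. Since $\|Y\|\le2\sqrt m$, we also get $\|Sb\|\ge c\|b\|$, and then $\|\gamma\|\le C\rho$ and $\|w'-\bar w\|\le C\rho$.

The anchors change only at an enlargement, so suppose that one occurs. By Lemma 4.1, $\|x_v\|\le C\varepsilon\|x\|$ for $x\in\operatorname{range}S$. By Lemma 2.4 and (2.8), $\|\Delta\|\le C\rho$ and $\|\Delta_v\|\le C\rho^2$. Let $r$ be the component of $\Delta$ orthogonal to $\operatorname{range}S$. These bounds and the enlargement test yield
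$$\|r_v\|\le C\varepsilon\rho\le\frac CM\|r\|.$$
Therefore every $x$ in the orthogonal sum $\operatorname{range}S\oplus\mathbb Rr$ satisfies
$$\|x_v\|\le C(\varepsilon+1/M)\|x\|\le\tfrac14\|x\|.$$
So the new anchors satisfy (4.2). This completes the induction and contradicts the existence of infinitely many restarts.

After the last restart, if any, $M$ is constant. Each enlargement increases $\ell$, and $\ell\le n$, so $\ell$ is eventually constant too. The slots are then renewed cyclically, which gives $\varepsilon=\rho_{k-\ell}\to0$. Since Step 1 does not restart,
$$\|b\|/M\le\|Y^\top Sb\|\le2\sqrt\ell\,\|Sb\|.$$
If $\ell>m$, there would be, at each iteration, a unit vector $b$ with $(Sb)_u=0$. Lemma 4.1 would give $\|Sb\|\le C\varepsilon\to0$, a contradiction. ∎

### 4.2. Accuracy of the $\mathcal U$-step.

From here on, constants may depend on the final value of $M$. The next lemma replaces the Dennis–Moré hypothesis. It does not require $\ell=m$.

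**Lemma 4.3.** *For all large $k$, the point $\hat w$ in (3.1) satisfies $\|\hat w-\bar w\|\le C\omega(\varepsilon)\rho$.*

*Proof.* Write $x\simeq y$ for $\|x-y\|\le C\omega(\varepsilon)\rho$. By Step 1, $\|\gamma\|\le C\rho$. Also $\delta\le\rho$ for large $k$, so $\|w'-\bar w\|\le C\rho$. Put
$$\hat e=w-\bar w-D\gamma,\qquad\hat g=g(w)-Y\gamma.$$
Then $\|\hat g\|\le C\rho$, and $S^\top\hat g=0$ by (3.1). From (2.7) and Lemma 4.1,
$$p(w)-\bar x\simeq P\hat e+S\gamma,\qquad\hat w-\bar w\simeq KP\hat e,\qquad\hat g\simeq J\hat e. \tag{4.3}$$

Let $j=(k+1)\bmod\ell$; if $\ell=0$, omit the terms containing $\delta$ or $S$. By (2.7) and Lemma 4.1 again,
$$p(w')-\bar x\simeq P(\hat w-\bar w)+\delta Pd_j\simeq PKP\hat e+\delta s_j.$$
Subtracting this from the first relation in (4.3) gives
$$\Delta\simeq PJ\hat e+S\gamma-\delta s_j\simeq P\hat g+S\gamma-\delta s_j.$$
No enlargement occurs, and $\varepsilon\le\omega(\varepsilon)$. Hence, if $Sb$ is the orthogonal projection of $P\hat g$ onto $\operatorname{range}S$, the remainder $r=P\hat g-Sb$ satisfies
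$$\|r\|\le C\omega(\varepsilon)\rho.$$

The $\mathcal V$-component of $r$ admits a second bound. We have $\|b\|\le C\|Sb\|\le C\|P\hat g\|\le C\|\hat g_u\|$. Since $P\hat g\in\mathcal U$, Lemma 4.1 gives
$$\|r_v\|=\|(Sb)_v\|\le C\varepsilon\|\hat g_u\|.$$
Now use (2.6) and $\langle Sb,\hat g\rangle=0$:
$$c\|\hat g_u\|^2\le\langle P\hat g,\hat g\rangle=\langle r_u,\hat g_u\rangle+\langle r_v,\hat g_v\rangle\le C\omega(\varepsilon)\rho\|\hat g_u\|+C\varepsilon\rho\|\hat g_u\|.$$
Thus $\hat g_u\simeq0$. By (2.6) and (4.3), $\bar HP\hat e=(J\hat e)_u\simeq0$. Therefore $P\hat e\simeq0$, and (4.3) gives $\hat w\simeq\bar w$. ∎

### 4.3. Superlinear convergence and its order.

**Theorem 4.4 (Superlinear rate and order).** *Suppose that (1.1) has a regular minimizer $\bar x$. This holds, in particular, if $q$ is $C^2$, $0\in\operatorname{ri}\partial f(\bar x)$, and $f$ has a positive definite partial $\mathcal U$-Hessian at $\bar x$. Let $m=\dim\mathcal U$. From any starting point, Algorithm 3.1 either stops with $p^k=\bar x$ or has the following properties.*

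*(i) The iterates converge, $\|p^k-\bar x\|\le\|w^k-\bar w\|\to0$, and*
$$\|w^{k+1}-\bar w\|=o(\|w^k-\bar w\|),\qquad\rho_{k+1}=o(\rho_k).$$
*All sufficiently late iterations use at most $m$ slots and at most two evaluations.*

*(ii) If $\bar x$ is $\alpha$-regular for the parameter $\alpha$ of the algorithm, then all sufficiently late iterations use exactly one evaluation. Moreover, for some $c>0$ and all large $k$,*
$$\|p^k-\bar x\|\le\|w^k-\bar w\|\le\exp(-c\,\tau_m^k),$$
*and the Q-order is at least $\tau_m$:*
$$\liminf_{k\to\infty}\frac{\ln\|w^{k+1}-\bar w\|}{\ln\|w^k-\bar w\|}\ge\tau_m.$$

*Proof.* The sufficient condition for regularity is Lemma 2.2(i). Let $\ell\le m$ be the final number of slots, and let $k$ be large.

(i) By Lemmas 4.2 and 4.3, with $\varepsilon=\rho_{k-\ell}\to0$,
$$\|w'-\bar w\|\le\big(C\omega(\varepsilon)+\varepsilon^\alpha|\ln\varepsilon|\big)\rho_k=o(\rho_k). \tag{4.4}$$
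So $\|g(w')\|=o(\rho_k)$ and $\|w'-w^k\|=O(\rho_k)$. The step is therefore serious, and (4.1) gives both rates. The only evaluations are the one at $w'$ and possibly one paid sample.

(ii) *The R-order.* Let $L_k=-\ln\rho_k$, which is nondecreasing and tends to infinity. With $\omega(r)=Cr^\alpha$, inequality (4.4) becomes
$$L_{k+1}\ge L_k+\alpha L_{k-\ell}-\ln(CL_{k-\ell}). \tag{4.5}$$
In particular $L_{k+1}\ge(1+\alpha/2)L_{k-\ell}$ for large $k$, so $L_k$ grows at least geometrically. Hence the numbers $\xi_k=\ln(CL_{k-\ell})/L_{k-\ell}$ are summable, and they lie in $(0,1)$ from some index $k_1$ on. By (4.5),
$$L_{k+1}\ge(1-\xi_k)(L_k+\alpha L_{k-\ell})\qquad(k\ge k_1).$$
Choose $c>0$ with $L_k\ge c\tau_\ell^k$ for $k_1-\ell\le k\le k_1$. Since $\tau_\ell^{k+1}=\tau_\ell^k+\alpha\tau_\ell^{k-\ell}$, induction gives
$$L_k\ge c\,\tau_\ell^k\prod_{k_1\le i<k}(1-\xi_i). \tag{4.6}$$
The infinite product is positive and $\tau_\ell\ge\tau_m$. With (4.1), this proves the first estimate.

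*The Q-order.* If $\ell=0$, then (4.5) gives $\liminf L_{k+1}/L_k\ge1+\alpha\ge\tau_m$. No samples are taken in that case, so the proof is complete.

Let $\ell\ge1$. Write $\delta_k$ for the displacement length at iteration $k$, and $d^{(i)}$ for the direction stored at iteration $i$. Put $\ell'=\max\{\ell,2\}$. The displacement at iteration $k$ has direction $d^{(k+1-\ell')}$. By Lemma 4.3,
$$w^{k+1}-\bar w=\delta_k\big(d^{(k+1-\ell')}+O(1/L_{k-\ell})\big). \tag{4.7}$$
So $\rho_{k+1}$ is comparable to $\delta_k$, that is,
$$L_{k+1}=L_k+\alpha L_{k-\ell}-\ln L_{k-\ell}+O(1).$$
It follows that $L_k=O(3^k)$, and then that $L_{k+1}=L_k+\alpha L_{k-\ell}+O(k)$. The companion matrix $B$ of this recurrence is nonnegative and primitive, with Perron root $\tau_\ell$. Hence $\tau_\ell^{-k}B^k$ converges. Since $\sum k\tau_\ell^{-k}<\infty$, variation of constants shows that $L_k/\tau_\ell^k$ has a finite limit, which is positive by (4.6). Thus $L_{k+1}/L_k\to\tau_\ell\ge\tau_m$, and (4.1) gives the claim.

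*The number of evaluations.* By (4.4) and (4.1), $\|w^{k+1}-\bar w\|\le C\|w^k-\bar w\|/L_{k-\ell}$. Combine this with (4.7), written for $k-1$:
$$\left\|\frac{w^k-w^{k+1}}{\|w^k-w^{k+1}\|}-d^{(k-\ell')}\right\|\le\zeta_k:=\frac C{L_{k-1-\ell}}. \tag{4.8}$$
The $\zeta_k$ are summable. Choose $k_2$ so large that all the estimates above hold for $k\ge k_2$ and $\sum_{k\ge k_2}\zeta_k\le1/M$.

Suppose that a paid sample is stored in slot $j$ at an iteration $k\ge k_2$. Then $d^{(k)}=a_j$. The iterations $k+\ell',k+2\ell',\dots$ renew the same slot. By (4.8) and induction, at each of them the direction of the free sample is within $\sum_{i\ge k_2}\zeta_i\le1/M$ of $a_j$, so the free sample is accepted. Each residue class modulo $\ell'$ therefore contains at most one paid sample after $k_2$. Only finitely many samples are paid, which completes the proof. ∎

In the late iterations the method stores $O(m+1)$ vectors and solves linear systems of size at most $m$. On Example 2.3, with $\alpha=1$, its order is at least the golden ratio for every $n$.

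## 5. Application to $\ell_1$-regularized minimization, and a lower bound.

### 5.1. The order in terms of the support.

**Corollary 5.1.** *Let $h=\lambda\|\cdot\|_1$ with $\lambda>0$, and let $\bar x$ be a minimizer with support $I$. Suppose that $\nabla^2q$ exists and is $\alpha$-Hölder near $\bar x$, that $\nabla^2_{II}q(\bar x)$ is positive definite, and that $|\partial_iq(\bar x)|<\lambda$ for $i\notin I$. Then Theorem 4.4(ii) applies with $m=|I|$.*

*Proof.* The strict inequalities give $0\in\operatorname{ri}\partial f(\bar x)$ and $\mathcal U=\{x:x_i=0\text{ for }i\notin I\}$. Let $g\in\partial f(p)$ with $(p,g)$ near $(\bar x,0)$. For $i\notin I$ we have $|g_i-\partial_iq(p)|<\lambda$, so $p_i=0$. Also $g_I=\nabla_Iq(p)-\nabla_Iq(\bar x)$. Hence $\bar x$ is $\alpha$-regular with $\bar H=\nabla^2_{II}q(\bar x)$. ∎

The same algorithm applies to curved manifolds. For instance, the nuclear norm on $n_1\times n_2$ matrices is partly smooth relative to the manifolds of fixed rank [22]. At a solution of rank $r$ that satisfies the conditions of Lemma 2.2(ii), the order is at least $\tau_m$ with $m=r(n_1+n_2-r)$.

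### 5.2. The order cannot be much higher.

Consider any deterministic method that knows $h$ completely. At step $k\ge1$ it produces an estimate $x^k$ and a query point $y^k$, both depending only on the answers received so far. It is then told $q(y^k)$ and $\nabla q(y^k)$. Its memory and arithmetic are unrestricted.

**Theorem 5.2 (Lower bound).** *Let $1\le m\le n$, $\alpha\in(0,1]$, $\bar m=\max\{1,m-1\}$ and $h=\|\cdot\|_1$. There is a constant $C$, depending only on $m$ and $\alpha$, with the following property. For every such method there is a convex $q$, with 1-Lipschitz gradient and $\alpha$-Hölder Hessian, for which $f$ has an $\alpha$-regular minimizer $\bar x$ with $\dim\mathcal U=m$ and*
$$\|x^k-\bar x\|\ge\exp(-C\tau_{\bar m}^k)\quad\text{for all }k\ge1.$$

*Proof.* Write points as $(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$, and take $q(u,v)=\varphi(u)-\sum_iu_i$. We construct $\varphi$ with an $\alpha$-Hölder Hessian, with
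$$\tfrac12I\preceq\nabla^2\varphi\preceq I, \tag{5.1}$$
and with a minimizer $\bar u$ whose coordinates are positive. Then $\bar x=(\bar u,0)$ minimizes $f$ and satisfies the hypotheses of Corollary 5.1. Let $u^k$ and $\tilde u^k$ denote the first $m$ coordinates of $y^k$ and $x^k$, respectively.

*The scales.* For a constant $\kappa\in(0,1/13]$ to be fixed below, set $\sigma_k=1$ for $k\le0$ and
$$\sigma_{k+1}=\kappa2^{-k}\sigma_k\sigma_{k-\bar m}^\alpha\qquad(k\ge0). \tag{5.2}$$
Let $F_k$ be the affine hull of the points $u^j$ with $j\ge1$ and $k-\bar m<j\le k$, so that $F_0=\emptyset$.

We build $C^\infty$ functions $\varphi_k$ satisfying (5.1), and answer query $k$ using $\varphi_k$. For $k\ge1$, their minimizers $c_k$ will satisfy
$$\|c_k-c_{k-1}\|\le6\sigma_k,\qquad\operatorname{dist}(c_k,F_k)\ge\sigma_k,\qquad\|c_k-\tilde u^k\|\ge\sigma_k. \tag{5.3}$$
Since $\sigma_{k+1}\le\sigma_k/13$, the first inequality implies
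$$\|c_k-c_j\|\le\sigma_j/2\quad\text{for }k\ge j\ge0. \tag{5.4}$$
Start from $\varphi_0(u)=\frac38\|u-c_0\|^2$ with $c_0=(1,\dots,1)$. Suppose that $\varphi_k$ has been built. The first $k$ answers determine $u^{k+1}$ and $\tilde u^{k+1}$.

*The next minimizer.* Choose a hyperplane containing $F_{k+1}$ whose unit normal $\nu$ is orthogonal to all differences of points of $F_k$. If $m\ge2$, any hyperplane containing $F_k$ and $u^{k+1}$ will do; one exists because at most $m$ points are involved. If $m=1$, take $\{u^{k+1}\}$. Orient $\nu$ so that $\langle\nu,c_k-u^{k+1}\rangle\ge0$.

For $\theta>0$, let $c(\theta)$ solve $\nabla\varphi_k(c(\theta))=\theta\nu$. By (5.1), $\nabla\varphi_k$ is $\frac12$-strongly monotone and 1-cocoercive. Therefore
$$\|c(\theta)-c_k\|\le2\theta,\qquad\langle\nu,c(\theta)-c_k\rangle\ge\theta.$$
Since $\nabla\varphi_k$ is 1-Lipschitz, the points $c(\sigma_{k+1})$ and $c(3\sigma_{k+1})$ are at least $2\sigma_{k+1}$ apart. Choose $\theta\in\{\sigma_{k+1},3\sigma_{k+1}\}$ such that $c_{k+1}:=c(\theta)$ is at distance at least $\sigma_{k+1}$ from $\tilde u^{k+1}$. Then (5.3) holds for $k+1$.

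*The perturbation.* Put $R=\sigma_{k-\bar m}/2$. By (5.3) and (5.4),
$$\operatorname{dist}(c_{k+1},F_k)\ge\sigma_k/2,\qquad\|u^j-c_{k+1}\|\ge R\quad\text{for }1\le j\le k-\bar m.$$
If $\operatorname{dist}(c_{k+1},F_k)<R$, let $F=F_k$. Otherwise let $F$ be a single point at distance $R$ from $c_{k+1}$. In both cases, each of $u^1,\dots,u^k$ lies in $F$ or at distance at least $R$ from $c_{k+1}$.

Let $\pi(u)$ be $u$ minus its projection onto $F$. This map is affine, and its linear part is an orthogonal projector $N$ with $N\nu=\nu$. The vector $b=\pi(c_{k+1})$ satisfies $\sigma_k/2\le\|b\|\le R$. A multiple of a reflection, or of the identity, gives a symmetric matrix $E$ with
$$Eb=-\theta\nu,\qquad\|E\|=\frac\theta{\|b\|}\le\frac{6\sigma_{k+1}}{\sigma_k}=6\kappa2^{-k}(2R)^\alpha.$$
Fix a $C^\infty$ function $\phi$ that equals one near the origin and is supported in the open unit ball. Define
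$$\psi_k(u)=\tfrac12\,\phi\!\left(\frac{u-c_{k+1}}R\right)\langle E\pi(u),\pi(u)\rangle,\qquad\varphi_{k+1}=\varphi_k+\psi_k.$$
Both $\psi_k$ and $\nabla\psi_k$ vanish at $u^1,\dots,u^k$, so all earlier answers remain valid. Moreover, $\nabla\psi_k(c_{k+1})=NEb=-\theta\nu$, and hence $\nabla\varphi_{k+1}(c_{k+1})=0$.

*Smoothness and convexity.* On the support of $\psi_k$ we have $\|\pi\|\le2R$. Consequently,
$$\|D^i\psi_k\|\le C_\phi\|E\|R^{2-i}\qquad(i=0,1,2,3).$$
The cases $i=2,3$ show that the $\alpha$-Hölder seminorm of $\nabla^2\psi_k$ is at most $2C_\phi\|E\|R^{-\alpha}$. Thus the $C^{2,\alpha}$ norm of $\psi_k$ is at most $C'_\phi\kappa2^{-k}$. Fix $\kappa$ so that these bounds sum to at most $1/4$. Since $\nabla^2\varphi_0=\frac34I$, the function $\varphi_{k+1}$ satisfies (5.1), and $c_{k+1}$ is its minimizer. This completes the induction.

*Conclusion.* The function $\varphi=\varphi_0+\sum_k\psi_k$ satisfies (5.1), has an $\alpha$-Hölder Hessian, and reproduces every answer. Its minimizer is $\bar u=\lim c_k$. By (5.3) and (5.4), $\|\bar u-c_0\|\le1/2$, so $\bar u$ has positive coordinates, and
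$$\|x^k-\bar x\|\ge\|\tilde u^k-\bar u\|\ge\sigma_k/2.$$
Finally, $\Lambda_k=-\ln\sigma_k$ satisfies $\Lambda_{k+1}=\Lambda_k+\alpha\Lambda_{k-\bar m}+O(k+1)$ by (5.2). By (1.3), the quantity $\max_{j\le k}\Lambda_j\tau_{\bar m}^{-j}$ increases by at most $O((k+1)\tau_{\bar m}^{-k})$ at step $k$. It is therefore bounded, which proves the theorem. ∎

Theorems 4.4 and 5.2 can be read as counts of gradient evaluations. To come within distance $\epsilon$ of an $\alpha$-regular minimizer, Algorithm 3.1 uses at most
$$\frac{\ln\ln(1/\epsilon)}{\ln\tau_m}+O(1)$$
gradients, where the $O(1)$ term depends on the problem and the starting point. Every deterministic method needs at least $\ln\ln(1/\epsilon)/\ln\tau_{\bar m}-O(1)$ gradients on some instance.

For $m=1$ the leading terms coincide. For $m\ge2$ we have
$$\tau_m^m=\frac\alpha{\tau_m-1}>\frac\alpha{\tau_{m-1}-1}=\tau_{m-1}^{m-1},$$
so the leading terms differ by a factor smaller than $m/(m-1)$.

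Also, $\tau_{\bar m}\to1$ as $\alpha\downarrow0$. Hence, for $m\ge1$, no deterministic first-order method can guarantee any fixed order above one under the hypotheses of Theorem 4.4(i) alone.

## 6. Concluding remarks.

The Dennis–Moré hypothesis of [14, Theorem 4.6] can be replaced by a construction that uses only proximal points and shifted subgradients. At an $\alpha$-regular minimizer, the resulting order per evaluation is at least that of the secant method in $\dim\mathcal U$ variables, even when the active manifold is unknown and curved.

For $m\ge2$ we have located the best order of deterministic first-order methods in the interval $[\tau_m,\tau_{m-1}]$, but we have not determined it exactly. We also give no bound on the number of iterations before the fast rate sets in, and no numerical tests. In floating-point arithmetic the difference quotients would need the usual protection against cancellation. A natural further question is which dimension governs the order when $0$ lies on the relative boundary of $\partial f(\bar x)$.

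## REFERENCES

[1] G. Bareilles, F. Iutzeler, and J. Malick, *Newton acceleration on manifolds identified by proximal gradient methods*, Math. Program., 200 (2023), pp. 37–70.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] A. Bodard, P. Pas, A. Themelis, and P. Patrinos, *PANOC-lite: A simpler and more efficient algorithm for composite minimization*, arXiv:2604.14503, 2026.

[4] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[5] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

[6] D. M. Gay, *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal., 16 (1979), pp. 623–630.

[7] B. Gebken and M. Ulbrich, *Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models*, arXiv:2603.23236, 2026.

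[8] H. Gfrerer, *On a globally convergent semismooth\* Newton method in nonsmooth nonconvex optimization*, arXiv:2403.10142, 2024.

[9] W. B. Gragg and G. W. Stewart, *A stable variant of the secant method for solving nonlinear equations*, SIAM J. Numer. Anal., 13 (1976), pp. 889–903.

[10] W. Hare and A. S. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004), pp. 251–266.

[11] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[12] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[13] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[14] S. Liu, C. Sagastizábal, and M. Solodov, *Proximal gradient $\mathcal{VU}$-method with superlinear convergence for nonsmooth convex optimization*. Statement numbers refer to the preprint version.

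[15] V. V. Mai and M. Johansson, *Anderson acceleration of proximal gradient methods*, in Proceedings of the 37th International Conference on Machine Learning, 2020.

[16] R. Mifflin and C. Sagastizábal, *A $\mathcal{VU}$-algorithm for convex minimization*, Math. Program., 104 (2005), pp. 583–608.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[19] E. Polak, *A globally converging secant method with applications to boundary value problems*, SIAM J. Numer. Anal., 11 (1974), pp. 529–537.

[20] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[21] A. Themelis, L. Stella, and P. Patrinos, *Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms*, SIAM J. Optim., 28 (2018), pp. 2274–2303.

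[22] S. Vaiter, C. Deledalle, J. Fadili, G. Peyré, and C. Dossal, *The degrees of freedom of partly smooth regularizers*, Ann. Inst. Statist. Math., 69 (2017), pp. 791–832.

[23] P. Wolfe, *The secant method for simultaneous nonlinear equations*, Comm. ACM, 2 (1959), pp. 12–13.
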